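# Beyond the Low-Pass Filter: Minimax Gradient Filtering for Every Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is often described as a filter that separates a gradient from additive noise. We ask which filter is best for smooth non-convex optimization, and how much it gains over momentum. For every nonsingular temporal covariance of the noise, stationary or not, we determine the minimax squared gradient norm after $n$ queries, up to a factor logarithmic in $n$ and in the condition number of the covariance. The lower bound holds for all randomized algorithms. It is matched by gradient descent on the output of a Kalman filter, with queries that alternate between the iterate and a reference point in a pattern adapted to the noise. For stationary noise, the answer is a bias–variance trade-off over a coefficient $\beta$ in the complex unit disc, whereas fixed momentum cannot beat the best $\beta\in[0,1)$. The gap can be polynomial. For two-term moving-average noise, the optimal complexity is $\Theta(\varepsilon^{-8/3})$, while every fixed momentum method needs $\Omega(\varepsilon^{-4})$ queries.

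## 1. Introduction

Yao et al. [1] model a stochastic gradient as a signal plus additive Gaussian noise. They argue that fixed momentum coefficients impose a rigid compromise between lag and variance, and they propose SGDF, which uses a time-varying gain inspired by the Wiener filter. Their work suggests two questions. Is a minimum mean-square-error filter the right way to build an optimizer? And can it converge faster than the best-tuned momentum?

A Wiener filter works by exploiting the correlations of the noise, so both questions should be asked for a general covariance. Correlated additive noise arises from sensor drift, and it is injected deliberately in private learning and in perturbed gradient methods [9, 10, 11].

We answer both questions without any mixing, Markov or stationarity assumption in the main theorem. Linear filtering followed by a gradient step is optimal up to a logarithm, provided that the optimizer also shapes the signal. Switching between two query points moves the difference of their gradients to the frequencies where the noise is weakest. Momentum only uses frequencies near zero.

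Our contributions are the following.

- We determine the minimax risk for every nonsingular temporal covariance, up to a logarithm, and give an explicit filter that attains it (Theorem 4.2).
- For every stationary noise with nonsingular covariances, we reduce the answer to an optimization over one complex coefficient (Theorem 4.3).
- We prove a lower bound for all fixed momentum methods, with any tuning and any output rule, in which this coefficient is real (Theorem 3.3).
- For power-law spectra we obtain the exact rates without logarithms, and attain them without knowing the spectrum (Theorem 5.1).

## 2. Related Works

**Filter Methods.** Kalman and Wiener filters have been used to design optimizers in [1, 2, 3]. These works do not compare their filters with all algorithms, and we use none of their convergence results. Complex momentum coefficients appear in [4] as a way to stabilize games. Their role here is different.

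**Correlated Noise.** The closest work is by Koloskova et al. [9], who prove upper bounds for SGD under general linearly correlated additive noise. Choquette-Choo et al. [11] analyze such noise for private linear regression. Chandak et al. [12] prove upper bounds under long-range dependence for strongly monotone problems, and Kim [13] derives lower bounds for a fixed quadratic from the spectrum at frequency zero. For Markovian noise, rates are usually expressed through the mixing time [14], whose effect random perturbations can reduce [15]. To our knowledge, the published literature has no minimax characterization for a given general covariance.

**Lower Bounds.** SGD finds an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ queries [5]. Arjevani et al. [6] prove a matching lower bound using noise that depends on the query. Drori and Shamir [7] allow additive Gaussian noise but restrict the algorithm to SGD. We take the idea of a chain of hidden orthonormal directions from Carmon et al. [8]. We need a different chain, in which a weak estimate of one direction does not reveal the next.

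**Classical Tools.** Switching against a reference goes back to Dicke's radiometer [16], and reference gradients are central to SVRG [17]. Our variance function is the Christoffel function, whose connection with mean estimation is classical [18, 19]. The determinant potential in Appendix B is familiar from linear bandits [20].

## 3. The Limits of Momentum

### 3.1 Bias and Variance

Let $\mathcal F_d$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. An algorithm chooses $x_1,\dots,x_n$, observes
$$g_t=\nabla f(x_t)+\xi_t,$$
and outputs $x_{n+1}$. Each $x_t$ is a measurable function of the earlier answers and an independent seed.

Fix a positive definite $n\times n$ matrix $\Sigma$. The $d$ coordinate sequences of the noise are independent, each with law $\mathcal N(0,\Sigma/d)$. Hence, for every $w\in\mathbb R^n$,
$$\mathbb E\Big\|\sum_t w_t\xi_t\Big\|^2=w^\top\Sigma w. \tag{1}$$
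Our upper bounds in expectation use only (1), so they also hold for non-Gaussian and anisotropic noise. The letters $c,C$ denote positive universal constants.

**Definition 3.1.** The minimax risk is
$$\mathcal R(\Sigma)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_d}\mathbb E\|\nabla f(x_{n+1})\|^2 .$$

The noise is *stationary* if $\Sigma_{st}=\int e^{i(s-t)\omega}\,\nu(d\omega)$ for a finite symmetric measure $\nu$ on the circle. We assume that $\nu$ has infinite support, so that $\Sigma$ is nonsingular for every $n$, and we write $\mathcal R_n$ for the risk. For complex polynomials put $\|p\|_\nu^2=\int|p(e^{i\omega})|^2\,\nu(d\omega)$, and define
$$V_n(\beta)=\min\{\|p\|_\nu^2:\deg p<n,\ p(\beta)=1\},$$
$$\mathcal E_n(\beta)=\underbrace{\frac{L\Delta}{n(1-|\beta|)}}_{\text{lag}}+\underbrace{V_n(\beta)}_{\text{variance}}\qquad(|\beta|<1).$$

The first term is the cost of a memory of length $1/(1-|\beta|)$. For white noise of variance $\sigma^2$, the second equals $\sigma^2(1-|\beta|^2)/(1-|\beta|^{2n})$. For real $\beta$ and $n(1-\beta)\ge1$, this has the order of the variance of an exponential moving average (EMA).

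### 3.2 Static Momentum

**Definition 3.2.** An algorithm is a *static momentum method* if $x_1=0$ and
$$x_{t+1}=-\sum_{k=1}^tH_k\,g_{t+1-k}\qquad(1\le t<n)$$
for deterministic numbers $H_k\ge0$. These may depend on $\Sigma,n,d,L,\Delta$. The output rule is arbitrary.

The unified rule of [1], $m_t=\beta m_{t-1}+\mu g_t$ and $x_{t+1}=x_t-\alpha m_t$, has $H_k=\alpha\mu(1-\beta^k)/(1-\beta)$. The definition thus covers SGD, EMA and classical momentum. It also covers constant-coefficient Nesterov momentum and positive mixtures of any number of EMAs. Let $\mathcal R_n^{\rm mom}$ be the minimax risk over this class.

**Theorem 3.3 (Limit of momentum).** For every stationary noise,
$$\mathcal R_n^{\rm mom}\ \ge\ c\,\min\Big\{L\Delta,\ \inf_{0\le\beta<1}\mathcal E_n(\beta)\Big\}.$$

The proof is in Appendix A. The function $\mathcal E_n$ is defined on the whole disc, and it can be far smaller away from the segment $[0,1)$. Can an optimizer reach those values?

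## 4. Method

### 4.1 The Information Clock

Let $\Sigma_t$ be the leading $t\times t$ block of $\Sigma$. A signal with time profile $s$ can be estimated with variance $1/(s^\top\Sigma_t^{-1}s)$. The gradient at the origin is seen with a constant profile, but a difference of two gradients can be given any sign pattern. We therefore set
$$I(0,t)=\mathbf 1^\top\Sigma_t^{-1}\mathbf 1,\qquad I(\tau,t)=\max_{s\in\{0\}^\tau\times\{\pm1\}^{t-\tau}}s^\top\Sigma_t^{-1}s\quad(1\le\tau<t).$$

**Definition 4.1.** Given $v>0$, let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t\in(\tau_j,n]$ with $I(\tau_j,t)\ge1/v$. Stop when no such $t$ exists. Let $N(v)$ be the number of blocks $(\tau_j,\tau_{j+1}]$ obtained, and put
$$\rho(\Sigma)=\inf_{v>0}\Big\{v+\frac{L\Delta}{N(v)+1}\Big\}.$$

### 4.2 Fusion of the Measurements

Suppose that each of the first $t$ queries is one of the iterates $\theta_0,\dots,\theta_j$. Let $X$ be the $t\times(j+1)$ matrix whose row $s$ is $e_i^\top$ when query $s$ is assigned to $\theta_i$. Let $G$ have rows $g_1,\dots,g_t$. The minimum-variance unbiased linear estimates of the gradients are the rows of
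$$\widehat G=PX^\top\Sigma_t^{-1}G,\qquad P=J^{-1},\qquad J=X^\top\Sigma_t^{-1}X. \tag{2}$$

> **Algorithm 1: Modulated Filter Descent**
>
> **Input:** $\Sigma$, $L$, $v$. **Init:** $\theta_0=0$, $j=0$.
>
> For each block $(\tau,t]$ of Definition 4.1:
>
> 1. If index $j$ has not been queried, query $\theta_j$ throughout the block.
> 2. Otherwise, take $s$ attaining $I(\tau,t)$. Query $\theta_j$ where $s=1$ and $\theta_0$ where $s=-1$, or the reverse, whichever gives the larger $\det J$.
> 3. Compute (2). If $P_{jj}\le9v$, set $\theta_{j+1}=\theta_j-\widehat G_j/L$ and increase $j$ by one.
>
> **Output:** a uniformly random one of $\theta_0,\dots,\theta_{j-1}$, or $0$ if $j=0$.

After Step 2, the estimate (2) can be computed by the Kalman update
$$\widehat G\leftarrow\widehat G+PM^\top(\mathrm{Id}+MPM^\top)^{-1}(Z-M\widehat G),$$
where $M$ and $Z$ are the new rows of $X$ and $G$ after causal whitening. As in SGDF, a time-varying gain multiplies an innovation.

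### 4.3 Non-convex Convergence Analysis

Put $\sigma^2=\max_t\Sigma_{tt}$, $\kappa=\sigma^2/\lambda_{\min}(\Sigma)$ and $\Lambda=\log_2(2\kappa n)$.

**Theorem 4.2 (Every covariance).** For every $n$, $L$, $\Delta$ and positive definite $\Sigma$,
$$c\,\rho(\Sigma)\ \le\ \mathcal R(\Sigma)\ \le\ 9\Lambda\,\rho(\Sigma).$$
More precisely, in every dimension Algorithm 1 satisfies
$$\mathbb E\|\nabla f(x_{n+1})\|^2\le 9v+\frac{8\Lambda L\Delta}{N(v)+1}. \tag{3}$$

The upper bound is proved in Appendix B and the lower bound in Appendix C. The clock measures information as if all earlier noise were known exactly. An algorithm cannot know it, because it is mixed with earlier gradients. The upper bound shows that this interference costs only the factor $\Lambda$.

**Theorem 4.3 (Every stationary noise).** Let
$$\Phi_n=V_n(1)+\inf_{\beta\in\mathbb C,\ |\beta|<1}\mathcal E_n(\beta).$$
Then, with $\Lambda$ computed at horizon $2n$,
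$$\mathcal R_n\ge c\min\{L\Delta,\Phi_{2n}\},\qquad \mathcal R_{2n}\le C\min\{L\Delta,\Lambda^2\Phi_n\}.$$

The proof is in Appendix D. The term $V_n(1)$ is the cost of estimating one gradient with the whole budget, and it is paid once. The modulus of $\beta$ sets the memory, and its argument plays the role of a switching frequency.

## 5. Examples

### 5.1 Power-Law Spectra

Suppose that $\nu$ has a density
$$S(\omega)\asymp\prod_{l=0}^k|e^{i\omega}-e^{i\omega_l}|^{a_l-1},$$
with distinct frequencies $\omega_l$, $\omega_0=0$, and all $a_l>0$. This covers stationary ARMA and fractional ARIMA processes and fractional Gaussian noise. Put $a_*=\max\{1,a_0,\dots,a_k\}$.

**Theorem 5.1.** With constants depending on $S,L,\Delta$,
$$\mathcal R_n\asymp n^{-a_0}+n^{-a_*/(1+a_*)},\qquad \mathcal R_n^{\rm mom}\gtrsim n^{-a_0/(1+a_0)}.$$
If $n\ge8$ and $d\ge C\log n$, one algorithm that does not know $S$ produces iterates whose average squared gradient norm is $O(\mathcal R_n)$ with probability at least $1-1/n$.

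The proof is in Appendix E. Table 1 lists some consequences.

**Table 1.** Queries needed for $\mathbb E\|\nabla f\|^2\le\varepsilon^2$. The sequence $\zeta_t$ is white noise.

| Noise | Optimal | Static momentum |
|---|---|---|
| White | $\Theta(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-4})$ |
| Long memory, $S\asymp\lvert\omega\rvert^{a-1}$, $0<a\le\frac12$ | $\Theta(\varepsilon^{-2/a})$ | $\Omega(\varepsilon^{-2-2/a})$ |
| Long memory, $\frac12\le a<1$ | $\Theta(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-2-2/a})$ |
| $\zeta_t+\zeta_{t-1}$ | $\Theta(\varepsilon^{-8/3})$ | $\Omega(\varepsilon^{-4})$ |
| $\sum_{i=0}^k\binom ki\zeta_{t-i}$ | $\Theta(\varepsilon^{-2-2/(2k+1)})$ | $\Omega(\varepsilon^{-4})$ |

Under white noise no filter, including SGDF, improves the worst-case rate of SGD. In every other row, modulated filtering beats all static momentum methods by a power of $\varepsilon$.

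### 5.2 Non-stationary Noise

**Changing variance.** For independent noise with variances $\sigma_t^2$, we have $I(\tau,t)=\sum_{\tau<s\le t}\sigma_s^{-2}$. Hence $N(v)+1\asymp1+\sum_t\min\{1,v/\sigma_t^2\}$.

**Anticorrelated injection.** Let $\xi_t=\zeta_t-\zeta_{t-1}$, where $\zeta_0=0$ and the other $\zeta_t$ are white with unit variance [9, 10]. Whitening is cumulative summation, so $I(\tau,t)=\sum_{k\le t-\tau}k^2$ and $\kappa=O(n^2)$. For fixed $L,\Delta$, Theorem 4.2 gives the minimax risk $n^{-3/4}$ up to a logarithm. The SGD bound of [9] gives $n^{-2/3}$.

## 6. Limitations and Future Work

The noise is additive and does not depend on the query, as in the bias–variance model of [1]. Minibatch noise generally does depend on the query, and we make no empirical claims. The lower bounds use a dimension that grows with $n$. The logarithms in Theorems 4.2 and 4.3 matter when $\Sigma$ is exponentially ill-conditioned, as it is for band-limited noise. Algorithm 1 stores all past answers. Theorem 3.3 does not cover step-size schedules or adaptive gains, although Theorem 4.2 does. We leave the convex case open.

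## 7. Conclusion

For additive noise with any nonsingular temporal covariance, a minimum-variance linear filter with modulated queries is minimax optimal up to a logarithm. Its gain over momentum comes from the correlations of the noise. The gain is absent for white noise, and it is polynomial for long-memory noise and for simple moving averages.

## A. Lower Bound for Momentum (Section 3 in main paper)

### A.1 The Hard Functions

Fix $0\le N\le n$ and orthonormal vectors $u_0,\dots,u_N\in\mathbb R^d$. Write $y_i=\langle u_i,y\rangle$, $[j]=\{1,\dots,j\}$ and $\bar u_j=u_0+\dots+u_j$. Set
$$R=6\sqrt{N+1},\qquad \eta=\frac1{2400\sqrt{N+1}}.$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\psi'|\le2$. Define
$$\varphi(z)=\min\{2z_+,1\},\qquad h(z)=\int_0^z\varphi(s-\eta)\,ds,$$
$$\chi(y)=\psi(\|y\|/R),\qquad q(w)=\big(\tfrac1{16}-\|w\|^2\big)_+ .$$

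For $\mathcal S\subseteq[N]$ let $u_{\mathcal S}=\sum_{i\in\mathcal S}u_i$. If $\mathcal S\ne[N]$, let $i$ be the least element of $[N]\setminus\mathcal S$, and define the bump
$$B_{\mathcal S}(y)=y_i\,q(y-u_{\mathcal S})^2 .$$
The bumps are supported in disjoint balls of radius $1/4$. Put $F_{-1}(x)=\frac12\|x\|^2$ and, for $0\le j\le N$,
$$F_j(x)=\tfrac12\|y\|^2-\chi(y)\sum_{i\in[j]}h(y_i)-\sum_{\mathcal S\subsetneq[j]}B_{\mathcal S}(y),\qquad y=x-u_0 .$$

**Lemma A.1.** There is a universal $\ell\ge1$ such that the following hold for $0\le j\le N$.

(a) $\nabla F_j$ is $\ell$-Lipschitz, and $F_N(0)-\inf F_N\le N+1$.

(b) $\|\nabla F_j-\nabla F_{j-1}\|\le6$ everywhere, and $\nabla F_0-\nabla F_{-1}=-u_0$.

(c) If $\|x-\bar u_N\|\ge1/4$, then $\|\nabla F_N(x)\|\ge1/400$.

(d) Suppose that $\|x-\bar u_j\|\ge1/4$, and that either $\|x\|>2R+1$ or $|\langle u_i,x\rangle|\le\eta$ for all $i>j$. Then $\nabla F_N(x)=\nabla F_j(x)$.

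*Proof.* (a) The function $U=\sum_{i\in[j]}h(y_i)$ satisfies $0\le U\le\sqrt N\|y\|$ and $\|\nabla U\|\le\sqrt N$, and $\nabla U$ is 2-Lipschitz. Also $\|\nabla\chi\|\le2/R$, $\|\nabla^2\chi\|\le C/R^2$, and $\chi$ vanishes for $\|y\|\ge2R$. So $\nabla(\chi U)$ is $C$-Lipschitz and has norm at most $5\sqrt N$. With $w=y-u_{\mathcal S}$,
$$\nabla B_{\mathcal S}=q(w)^2u_i-4w_i\,q(w)\,w .$$
This field is $C$-Lipschitz and has norm at most $1$. Since the supports are disjoint, the same holds for any sum of bumps.

For the gap, $F_N(0)=1/2$. The bounds $z^2/2-h(z)\ge-1/4$ and $|B_{\mathcal S}|\le1/2$ give $\inf F_N\ge-N/4-1/2$.

(b) The case $j=0$ is immediate. For $j\ge1$, the function $F_{j-1}-F_j$ is $\chi(y)h(y_j)$ plus a sum of bumps. Its gradient has norm at most $5+1$.

(c) If $\|y\|\ge R$, the bumps vanish and $\|\nabla F_N\|\ge R-5\sqrt N\ge1$.

Let $\|y\|<R$. Up to an error of norm $2\eta\sqrt N\le1/1200$, the gradient equals
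$$\Gamma=r(y)-\sum_{\mathcal S}\nabla B_{\mathcal S}(y),\qquad r(y)=y-\sum_{i\in[N]}\varphi(y_i)u_i .$$
Since $|z-\varphi(z)|=\operatorname{dist}(z,\{0,1\})$, the norm of $r(y)$ is the distance from $y$ to the nearest $u_{\mathcal S}$. If this distance is at least $1/4$, then $\|\Gamma\|\ge1/4$.

Otherwise $w=y-u_{\mathcal S}$ has norm below $1/4$ for some $\mathcal S$, and $\mathcal S\neq[N]$ by hypothesis. Let $i$ be its least missing index. Then
$$\Gamma=r(y)+\lambda w-q(w)^2u_i,\qquad \lambda=4w_iq(w),\quad |\lambda|\le\tfrac1{16}.$$
Here $\|r(y)\|=\|w\|$ and $\langle r(y)+\lambda w,u_i\rangle=-|w_i|+\lambda w_i\le0$. Hence
$$\|\Gamma\|^2\ge(15/16)^2\|w\|^2+q(w)^4 .$$
If $\|w\|\ge1/100$, the first term gives $\|\Gamma\|\ge1/300$. If $\|w\|<1/100$, the second does. Finally, $1/300-1/1200=1/400$.

(d) If $\|x\|>2R+1$, both gradients equal $y$. In the other case, $h(y_i)=h'(y_i)=0$ for $i>j$. A bump that occurs in $F_N$ but not in $F_j$ has $\mathcal S=[j]$, or has an index $i>j$ in $\mathcal S$. Either way $\|y-u_{\mathcal S}\|\ge1/4$, so its gradient vanishes. ∎

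### A.2 A Coupling Lemma

Let $\delta>0$ satisfy
$$\ell\delta^2(N+1)\le L\Delta. \tag{4}$$
Then $f(\theta)=(\ell\delta^2/L)\,F_N\big(L\theta/(\ell\delta)\big)$ lies in $\mathcal F_d$, and its gradient is $\delta\nabla F_N$. After rescaling queries and answers, an algorithm sees $\nabla F_N(x_t)+\xi_t/\delta$. Static momentum methods remain static under this rescaling.

Draw the orthonormal frame uniformly at random, independently of the seed and the noise. For a uniform unit vector $u$ in $\mathbb R^k$ and a fixed unit vector $e$, we have $\mathbb P(\langle u,e\rangle\ge s)\le e^{-ks^2/2}$ for $0\le s<1$ [21, Lemma 2.2]. The unit vectors within distance $1/2$ of a fixed point lie in such a cap with $s=\sqrt3/2$. Hence, if $z$ is conditionally independent of $u_j$ given $u_0,\dots,u_{j-1}$,
$$\mathbb P\big(\|z-\bar u_j\|\le\tfrac12\big)\le e^{-3(d-n)/8}. \tag{5}$$

Choose deterministic *levels* $0\le j(1)\le\dots\le j(n+1)=N$. In the *ideal run*, query $t$ is answered by $\nabla F_{j(t)}(x_t)+\xi_t/\delta$. A *hit* is a time $t\le n+1$ with $\|x_t-\bar u_{j(t)}\|<1/4$.

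**Lemma A.2.** Assume (4), and let $d$ be sufficiently large in terms of $n$. If the ideal run of an algorithm has a hit with probability at most $1/4$, then its risk on some $f\in\mathcal F_d$ is at least $c\delta^2$.

*Proof.* In the ideal run, $x_t$ is a function of the seed, the noise and $u_0,\dots,u_{j(t)}$. For $i>j(t)$, Chebyshev's inequality gives
$$\mathbb P\big(\|x_t\|\le2R+1,\ |\langle u_i,x_t\rangle|>\eta\big)\le\frac{(2R+1)^2}{\eta^2(d-n)} .$$
So for large $d$, with probability at least $1/2$, none of these events occurs and there is no hit. In that case Lemma A.1(d) shows, by induction on $t$, that the run on $F_N$ equals the ideal run. By Lemma A.1(c), the output then satisfies $\|\nabla f\|\ge\delta/400$. Averaging over the frame proves the claim. ∎

### A.3 Proof of Theorem 3.3

Taking $N=n$ and $j(t)=t-1$, inequality (5) and Lemma A.2 show that every algorithm has risk at least $cL\Delta/n$. Let $E$ be the minimum in the theorem. We may therefore assume $E\ge4L\Delta/n$. Put
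$$m=\Big\lfloor\frac{nE}{4L\Delta}\Big\rfloor,\qquad r=e^{-1/m},\qquad N=\lceil n/m\rceil,\qquad\gamma=\frac1{48\ell},\qquad \delta^2=\frac{\gamma^2E}{72}.$$
Since $N+1\le3n/m\le24L\Delta/E$, condition (4) holds. Since $1-r\ge1/(2m)$, the lag term is at most $E/2$ on $[0,r]$. Therefore
$$V_n(\beta)\ge E/2\qquad(0\le\beta\le r). \tag{6}$$

Let $H_k$ be the rescaled coefficients. In each of two cases we choose levels for which the probability of a hit tends to zero as $d\to\infty$, uniformly over the method. Lemma A.2 then finishes the proof. In both cases all queries have level below $N$, so (5) handles the output.

**Slow methods: $\sum_{k\le m}H_k\le\gamma$.** Give level $j$ to the queries in $(jm,(j+1)m]$. Fix $j$. Let $x_t'$ be the run with the same noise in which this block is answered with $F_{j-1}$ instead of $F_j$. Let $D$ be the largest value of $\|x_t-x_t'\|$ in the block. Lemma A.1(a,b) gives $D\le\gamma(\ell D+6)$, so $D\le1/4$. A hit in the block thus requires $\|x_t'-\bar u_j\|\le1/2$, and (5) applies to $x_t'$.

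**Fast methods: $\sum_{k\le m}H_k>\gamma$.** Give level $0$ to every query. The answers are then $x_t-u_0+\xi_t/\delta$, so the dynamics are linear. Consider the formal series $H(z)=\sum_kH_kz^k$ and $T=H/(1+H)$. For $0\le t<n$, let $H^{[t]}$ and $p$ be their truncations at degree $t$. Then
$$x_{t+1}=p(1)u_0-Z,\qquad Z=\frac1\delta\sum_{k=1}^tT_k\xi_{t+1-k}\sim\mathcal N\Big(0,\frac{\|p\|_\nu^2}{\delta^2d}\,\mathrm{Id}\Big),$$
and $Z$ is independent of $u_0$.

Expand $T=H-H^2+H^3-\cdots$ and use $H_k\ge0$. Whenever $z\ge0$ and $y=H^{[t]}(z)\le1/3$, this gives
$$|p(z)-y|\le\frac{y^2}{1-y}\le\frac y2. \tag{7}$$

If $H^{[t]}(1)\le\gamma$, then $|p(1)|\le1/4$ by (7). A hit requires $\|-Z-u_0\|\le1/2$, and (5) applies.

If $H^{[t]}(1)>\gamma$, then
$$H^{[t]}(r)\ge e^{-1}\sum_{k\le\min(t,m)}H_k>\gamma/3 .$$
So $H^{[t]}(\beta)=\gamma/3$ for some $\beta\in(0,r)$. By (7), $p(\beta)\ge\gamma/6$, and (6) gives $\|p\|_\nu^2\ge\gamma^2E/72=\delta^2$. The component of $Z$ orthogonal to $u_0$ therefore has squared norm at least $\chi^2_{d-1}/d$. This exceeds $1/16$ with probability tending to one, which excludes a hit. ∎

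## B. Method Derivation (Section 4 in main paper)

If $\theta_{j+1}=\theta_j-\hat g_j/L$, smoothness gives
$$2L\big(f(\theta_{j+1})-f(\theta_j)\big)\le-\|\nabla f(\theta_j)\|^2+\|\hat g_j-\nabla f(\theta_j)\|^2 .$$
After $K$ steps from $\theta_0=0$, on every sample path,
$$\frac1K\sum_{j<K}\|\nabla f(\theta_j)\|^2\le\frac{2L\Delta}K+\frac1K\sum_{j<K}\|\hat g_j-\nabla f(\theta_j)\|^2. \tag{8}$$
If $N=N(v)=0$, then (3) follows from $\|\nabla f(0)\|^2\le2L\Delta$. Assume $N\ge1$.

**Accuracy.** The matrices $X$ and $P$, and the number of steps $K$, depend only on $\Sigma$ and $v$. Since $PX^\top\Sigma_t^{-1}X=\mathrm{Id}$, the error of $\widehat G_j$ is a deterministic linear combination of the noise vectors, even though the iterates are random. By (1), its mean square is $P_{jj}$. So the last term of (8) has expectation at most $9v$.

The Gauss–Markov identity reads
$$P_{jj}=\min\{w^\top\Sigma_tw:X^\top w=e_j\}.$$
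It shows that $P_{jj}\le\sigma^2$ once index $j$ has been queried, and that $P_{00}\le v$ from the end of the first block onwards. In particular, the first block produces a step.

**Number of steps.** Consider the potential $\Psi=\det(\sigma^2J)$. After the first block, $\Psi\ge1$. Let $A$ be lower triangular with $A\Sigma A^\top=\mathrm{Id}$. Its leading blocks satisfy $\Sigma_t^{-1}=A_t^\top A_t$. Thus $J$ is the Gram matrix of $A_tX$, and new queries append rows to this matrix.

*Step 1 does not decrease $\Psi$.* Let $J'$ be the enlarged matrix, $P'$ its inverse, and $J'_{\rm old}$ its block on the old indices. Then $J'_{\rm old}\succeq J$, and Cramer's rule gives
$$\det J'=\frac{\det J'_{\rm old}}{P'_{jj}}\ge\frac{\det J}{\sigma^2}.$$

*Step 2 at least doubles $\Psi$.* Before the block, $P_{jj}>9v$ and $P_{00}\le v$. Let $M^\pm$ be the rows appended under the two choices. Their difference is $(A_ts)(e_j-e_0)^\top$ restricted to the block, and $A_ts$ vanishes before the block. Hence
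$$\|(M^+-M^-)P^{1/2}\|_F=\|A_ts\|\,\|P^{1/2}(e_j-e_0)\|\ge\frac{3\sqrt v-\sqrt v}{\sqrt v}=2 .$$
One of the two choices therefore has $\|MP^{1/2}\|_F\ge1$. For that choice,
$$\frac{\det(J+M^\top M)}{\det J}=\det(\mathrm{Id}+MPM^\top)\ge1+\|MP^{1/2}\|_F^2\ge2 .$$

Suppose that $k$ indices have been queried at the end. Since $X^\top X\preceq n\,\mathrm{Id}$, we have $\Psi\le(\kappa n)^k$. So Step 2 occurs at most $k\log_2(\kappa n)$ times, while Step 1 occurs $k$ times. Thus $N\le k\Lambda$, and
$$K\ge\max\{1,k-1\}\ge\frac k2\ge\frac{N+1}{4\Lambda}.$$
Substituting in (8) proves (3). ∎

## C. Lower Bound for All Algorithms (Theorem 4.2 in main paper)

We use the $\pi/2$ theorem of Grothendieck, Rietz and Nesterov [22]: if $Q$ is positive semidefinite and the vectors $D_t$ have norm at most $1$, then
$$\sum_{r,t}Q_{rt}\langle D_r,D_t\rangle\le\frac\pi2\max_{s_t=\pm1}s^\top Qs. \tag{9}$$

Fix $v>0$, and let $N=N(v)$ and $\tau_{N+1}=n+1$. Give level $j$ to the times in $(\tau_j,\tau_{j+1}]$, and take
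$$\delta^2=\min\Big\{\frac v{300},\ \frac{L\Delta}{\ell(N+1)}\Big\}.$$
We bound the probability of a hit at level $j$.

Condition on the seed and on $u_0,\dots,u_{j-1}$. Put $t^*=\tau_{j+1}-1$. The points of level $j$ are functions of $g_1,\dots,g_{t^*}$. If $t^*=\tau_j$, then (5) applies directly. Otherwise $I(\tau_j,t^*)<1/v$, by the definition of the clock.

Let $\mathbb P_u$ be the law of $g_1,\dots,g_{t^*}$ in the ideal run given $u_j=u$. Let $\mathbb Q$ be their law when level $j$ is answered with $F_{j-1}$ instead. The law $\mathbb Q$ does not depend on $u$. Define
$$D_t=\nabla F_j(x_t)-\nabla F_{j-1}(x_t)\quad(\tau_j<t\le t^*),\qquad D_t=0\quad(t\le\tau_j).$$

Subtract from each answer the gradient used under $\mathbb Q$, and apply $\delta\sqrt d\,A_{t^*}$ along the time axis. This is a causal bijection from the answers to vectors $W_1,\dots,W_{t^*}$. Under $\mathbb Q$, the $W_t$ are independent standard Gaussian vectors. Under $\mathbb P_u$, the same holds for $W_t-Y_t$, where $Y=\delta\sqrt d\,A_{t^*}D$. Each $Y_t$ is a function of $W_1,\dots,W_{t-1}$. Therefore
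$$\frac{d\mathbb P_u}{d\mathbb Q}=\exp\sum_t\Big(\langle Y_t,W_t\rangle-\tfrac12\|Y_t\|^2\Big).$$

For $j\ge1$, Lemma A.1(b) and (9) give, on every sample path,
$$\sum_t\|Y_t\|^2=\delta^2d\sum_{r,t}(\Sigma_{t^*}^{-1})_{rt}\langle D_r,D_t\rangle\le18\pi\,\delta^2d\,I(\tau_j,t^*)\le\frac d5 .$$
For $j=0$ we have $D_t=-u$, so the sum equals $\delta^2d\,I(0,t^*)$, which is also at most $d/5$.

The squared likelihood ratio is $\exp(\sum_t\|Y_t\|^2)$ times the exponential martingale with drift $2Y$. Its $\mathbb Q$-expectation is therefore at most $e^{d/5}$. Let $\mathcal H_u$ be the event of a hit at level $j$. By Cauchy–Schwarz and (5),
$$\mathbb E_u\mathbb P_u(\mathcal H_u)\le\big(e^{d/5}\,\mathbb E_u\mathbb Q(\mathcal H_u)\big)^{1/2}\le\big((n+1)\,e^{d/5-3(d-n)/8}\big)^{1/2}.$$

This tends to zero as $d\to\infty$, uniformly over algorithms. A union bound over the levels and Lemma A.2 give
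$$\mathcal R(\Sigma)\ge c\min\Big\{v,\frac{L\Delta}{N(v)+1}\Big\}.$$
Take $v=\rho(\Sigma)/2$. By the definition of $\rho$, the second entry is then at least $\rho(\Sigma)/2$ as well. ∎

## D. Stationary Noise (Theorem 4.3 in main paper)

Associate with $w\in\mathbb R^t$ the polynomial $p(z)=\sum_{k<t}w_{t-k}z^k$. Then $w^\top\Sigma_tw=\|p\|_\nu^2$, and
$$s^\top\Sigma_t^{-1}s=\max_{w\ne0}\frac{(w^\top s)^2}{\|p\|_\nu^2}. \tag{10}$$
For complex coefficients, $\|p\|_\nu^2$ is the sum of the contributions of their real and imaginary parts. In particular, $I(0,t)=1/V_t(1)$.

**Lemma D.1.** Let $t\le n$, $m=t-\tau\ge1$ and $r=e^{-1/m}$. Put $V_*=\min_{|\beta|=r}V_{2n}(\beta)$. Then $I(\tau,t)\le e^4/V_*$.

*Proof.* Let $q_\omega(z)=\frac1m\sum_{k<m}(ze^{-i\omega})^k$. We have $\deg(pq_\omega)<2n$ and $q_\omega(re^{i\omega})\ge1/e$. Hence
$$e^{-2}V_*|p(re^{i\omega})|^2\le\|pq_\omega\|_\nu^2 .$$
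For $|z|=1$, the average of $|q_\omega(z)|^2$ over $\omega$ is $1/m$. Averaging the inequality over $\omega$ gives
$$\sum_k|p_k|^2r^{2k}\le\frac{e^2\|p\|_\nu^2}{mV_*}.$$
If $s$ is a sign pattern on the last $m$ times, then
$$(w^\top s)^2\le m\sum_{k<m}|p_k|^2\le e^2m\sum_k|p_k|^2r^{2k}\le e^4\|p\|_\nu^2/V_* .$$
Now apply (10). ∎

**Lower bound.** Fix $v$ and let $N=N(v)$. If $N=0$, then $v+L\Delta/(N+1)\ge L\Delta$.

Otherwise the first block gives $v\ge V_{\tau_1}(1)\ge V_{2n}(1)$. Some block has length $m\le n/N$. By Lemma D.1, there is $\beta$ with $|\beta|=e^{-1/m}$ and $v\ge e^{-4}V_{2n}(\beta)$. Moreover,
$$\frac{L\Delta}{N+1}\ge\frac{L\Delta m}{2n}\ge\frac{L\Delta}{4n(1-|\beta|)} .$$
So $\rho\ge c\min\{L\Delta,\Phi_{2n}\}$, and Theorem 4.2 applies.

**Upper bound.** Work at horizon $2n$. Fix $|\beta|<1$ and let $p$ attain $V_n(\beta)$. The constant polynomial shows that $V_n(\beta)\le\sigma^2$, so $\sum_k|p_k|\le\sqrt{n\kappa}$.

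For $m=\lceil\Lambda/(1-|\beta|)\rceil$ we have $|\beta|^m\sqrt{n\kappa}\le1/2$. Since $p(\beta)=1$, it follows that $\sum_{k<m}|p_k|\ge1/2$. Taking the real or the imaginary parts of the coefficients, we obtain a real polynomial $\tilde p$ of degree below $n$ with
$$\sum_{k<m}|\tilde p_k|\ge\tfrac14,\qquad \|\tilde p\|_\nu^2\le V_n(\beta).$$
By (10), $I(\tau,t)\ge1/(16V_n(\beta))$ whenever $t\ge n$ and $1\le\tau\le t-m$.

Take $v=V_n(1)+16V_n(\beta)$. Then $\tau_1\le n$, and inductively $\tau_j\le n+(j-1)m$ as long as the right side is at most $2n$. So $N(v)\ge n/m$, and (3) gives
$$\mathcal R_{2n}\le9v+\frac{16\Lambda^2L\Delta}{n(1-|\beta|)} .$$
Minimize over $\beta$. The bound $2L\Delta$ is attained by returning the origin. ∎

## E. Power-Law Spectra (Theorem 5.1 in main paper)

**Lower bounds.** The function $b(z)=\prod_l(1-ze^{-i\omega_l})^{(a_l-1)/2}$ lies in the Hardy space $H^2$, and $|b|^2\asymp S$ on the circle. By Cauchy–Schwarz on Taylor coefficients,
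$$\|p\|_\nu^2\gtrsim\|pb\|_{H^2}^2\ge(1-|\beta|^2)\,|p(\beta)b(\beta)|^2 .$$
A point of the disc can be close to at most one $e^{i\omega_l}$. Hence
$$V_n(\beta)\gtrsim(1-|\beta|)^{a_*}\quad(|\beta|<1),\qquad V_n(\beta)\gtrsim(1-\beta)^{a_0}\quad(0\le\beta<1).$$

For $V_n(1)$ we use Rivlin's factor-by-factor argument [23]. Take a minimizer $p$, remove its zeros at the origin, and reflect its other zeros out of the open disc, keeping $|p|$ unchanged on the circle. For $|\zeta|\ge1$ and $0<r<1$,
$$|r-\zeta|^2-r|1-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0 .$$
So $|p(r)|^2\ge r^n$. With $r=e^{-1/n}$, this gives $V_n(1)\ge V_n(r)/e\gtrsim n^{-a_0}$.

Since $\inf_{y>0}\{1/(ny)+y^a\}\asymp n^{-a/(1+a)}$, Theorems 4.3 and 3.3 give the two lower bounds.

**Windows.** Fix a smooth $\phi\ge0$ supported on $[0,1]$ and positive inside. For $m\ge2$, let $\phi^m_t\propto\phi(t/m)$, $1\le t\le m$, be normalized to sum to one. Summing by parts $q$ times gives
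$$|\widehat{\phi^m}(\omega)|\le C_q(1+m|\omega|)^{-q}\qquad(|\omega|\le\pi).$$
Suppose that $S$ has local exponent $a-1$ at a frequency within $\pi/m$ of $\omega$. Integrating against $S$, with $2q>a$, yields
$$\mathbb E\Big\|\sum_t\phi^m_te^{i\omega t}\xi_t\Big\|^2\lesssim m^{-a}. \tag{11}$$

The real or the imaginary part of $(\phi^m_te^{i\omega t})_t$ has $\ell_1$ norm at least $1/2$. Concatenate this part with its negative, and rescale so that the positive entries sum to one. The resulting window $w^{m,\omega}\in\mathbb R^{2m}$ sums to zero. Its noise variance is at most 16 times the left side of (11). Since $S$ is even, some $\omega\in\frac\pi m\{0,\dots,m\}$ gives variance $O(m^{-a_*})$.

**Upper bound.** We may assume $n\ge8$. Let $2\le m\le n/4$ and $w=w^{m,\omega}$. Spend the first $n_0=\lceil n/2\rceil$ queries at $\theta_0=0$, and set $\hat g_0=\sum_t\phi^{n_0}_tg_t$. By (11), its mean square error is $O(n^{-a_0})$.

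Then run $\lfloor n/(4m)\rfloor$ blocks of length $2m$. In block $j\ge1$, query $\theta_j=\theta_{j-1}-\hat g_{j-1}/L$ where $w_t>0$, and query $\theta_0$ elsewhere. Set
$$\hat g_j=\hat g_0+\sum_{t\in\text{block}}w_tg_t .$$
The signal part of the sum is exactly $\nabla f(\theta_j)-\nabla f(\theta_0)$. By (8), for a suitable $\omega$, a uniformly random iterate has risk
$$O\big(m/n+m^{-a_*}+n^{-a_0}\big).$$
Choosing $m\asymp n^{1/(1+a_*)}$ proves the upper bound.

**Unknown spectrum.** After the first $n_0$ queries, choose among all the pairs $(m,\omega)$ above the one that minimizes
$$\frac{L\Delta m}n+\Big\|\sum_{t\le2m}w^{m,\omega}_tg_t\Big\|^2,$$
and continue as before. These queries were made at the origin and the windows sum to zero, so the second term contains only noise.

For each window at each position, the squared norm of the filtered noise is its variance times $\chi_d^2/d$. This factor lies in $[1/2,2]$ with probability at least $1-2e^{-d/16}$. There are at most $n^3$ such sums, including the one for $\hat g_0$. If $d\ge C\log n$, all the factors lie in $[1/2,2]$ with probability at least $1-1/n$.

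On this event, the selected pair minimizes $L\Delta m/n$ plus the true variance up to a factor of 4. Every realized squared error is also within a constant factor of the sum of the two window variances involved. The pathwise inequality (8) completes the proof. ∎
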